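# A Short Proof of the Batch-Size Generalization Bound for Image-Text Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the generalization gap of image-text contrastive learning is $O(1/\sqrt m+1/\sqrt B)$, where $m$ is the number of training pairs and $B$ is the contrastive batch size. This is the main theorem of Pham et al. (2021). Our proof applies one three-line lemma twice, once to each encoder. It needs no covering of the image space, no gradient computation and no vector contraction. It also removes a Lipschitz hypothesis, the input dimension and a logarithm of $B$, and it allows the batch to be part of the training set.

One constant changes. The original proof overlooks the dependence of the softmax denominator on the text encoder, and we show that its conclusion for general models is false. Accounting for this dependence gives a different coefficient of $1/\sqrt m$. For deep networks, we recover the printed inequality when the embedding is wide enough or the dataset is large enough. In the remaining range, we obtain that coefficient only up to an explicit factor independent of $m$ and $B$.

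## 1 Introduction

Image-text contrastive models compare each image with a batch of texts, and larger batches tend to give better models. Pham et al. (2021) explain this with a uniform generalization bound for norm-bounded deep networks, which decreases with both the dataset size and the batch size.

Their argument has two parts. The first proves concentration of the softmax denominator at a fixed image, and extends it to all images using a Lipschitz assumption, a net and a union bound. The second differentiates the loss in the two embeddings and applies vector contraction. In this paper, we replace both parts with a single observation.

**Overview of our proof.** Each encoder sees the other only through bounded vectors, and maximizing over a bounded vector costs one use of the Cauchy–Schwarz inequality. When we average over the batch, we therefore treat the image as a parameter of the function class. When we average over the training set, we treat the whole batch as a parameter. The latter costs no more than a single text, because convex combinations do not increase Rademacher complexity.

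**Overview of our results.** Table 1 compares the two arguments. Our complete proof is in Appendices A.1 and A.2. The rest of the appendix only relates our bound to the printed ones.

| | Pham et al. (2021) | This paper |
|---|---|---|
| Net over the image space | yes | no |
| Contraction inequality | scalar and vector | scalar |
| Lipschitz assumption on the denominator error | yes | no |
| Batch term, for input dimension $\kappa$ | $\sqrt{\kappa\ln(\kappa B)/B}$ | $1/\sqrt B$ |
| Norm of the last-layer row bounds in the $1/\sqrt m$ term | $\ell_1$ | $\ell_2$ |
| Dependence of the denominator on the text encoder, in that term | omitted | costs a factor of at most $1+c_1^2$ |

**Table 1:** The two proofs for deep networks. Here $c_1$ bounds the exponentiated similarity.

## 2 Related Work

**Generalization of contrastive learning.** Saunshi et al. (2019) gave Rademacher bounds for contrastive losses, and Lei et al. (2023) reduced their growth in the number of negatives to logarithmic. Chen et al. (2023) analyze the CLIP loss, and Whiteley (2026) shows that the InfoNCE generalization error stabilizes as negatives are added. The closest later result is by Li et al. (2026), who obtain the order $1/\sqrt m+1/\sqrt B$ for a logarithmic loss, with shared negatives drawn independently of the training pairs. These works treat losses different from ours. We know of no other proof of the bound of Pham et al.

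**Ideas that we borrow.** The decomposition of the gap is due to Pham et al. So is the estimate by contraction and Cauchy–Schwarz in Lemma 5, which they apply to one fixed image. Like them, we take the complexity of scalar networks from Golowich et al. (2018). Invariance under convex hulls is classical (Bartlett and Mendelson, 2002), and writing a product as a difference of squares is a standard device.

**Differences from the original proof.** What we add is the enlargement of the two function classes. It makes both the net and the vector contraction inequality of Maurer (2016) unnecessary.

## 3 Background on the Batch-Size Bound

Let $p$ be a distribution of image-text pairs whose marginals have supports $\mathcal X\subseteq\mathbb R^\kappa$ and $\mathcal Y$. The training set $S$ consists of $m$ i.i.d. pairs from $p$. The batch $\hat y_1,\dots,\hat y_B$ is i.i.d. from the text marginal $p_y$, and may depend on $S$ in any way. For encoders $F\in\mathcal F$ and $G\in\mathcal G$ with values in $\mathbb R^D$, put
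$$
s(x,y)=e^{F(x)^\top G(y)},\qquad Z(x)=\mathbb E_{y\sim p_y}s(x,y),\qquad \hat Z(x)=\frac1B\sum_{j=1}^B s(x,\hat y_j),\qquad A=\frac{s}{Z\hat Z}.
$$
The normalized training loss is $\hat\ell_B=-s/\hat Z$, and the normalized test loss is $-s/Z$. The generalization gap is therefore
$$
\Delta=\hat{\mathbb E}_S[s/\hat Z]-\mathbb E[s/Z].
$$
Here $\hat{\mathbb E}_S$ averages over $S$, and $\mathbb E$ integrates a fresh pair $(x,y)\sim p$ with the batch held fixed.

**Assumptions.** We keep the constants of Pham et al. Norms are Euclidean unless marked otherwise. With $v=F(x)-\sum_j s(x,\hat y_j)G(\hat y_j)/\sum_j s(x,\hat y_j)$, assume
$$
s\le c_1,\quad |\hat\ell_B|\le c_2,\quad s/\hat Z\le c_4,\quad \|F(x)\|\le \min(c_3,c_5),\quad \|v\|\le c_6,\quad \|y\|\le c_7,\quad \|x\|\le c_8 .
$$
These bounds hold for all encoders in the classes and for all inputs and batches in the supports. For $c_2$ and $c_4$, only pairs $(x,y)$ in the support of $p$ are needed. For continuous encoders, this is the same as holding with probability one. Suprema are assumed measurable, which is automatic for networks.

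Pham et al. write $\hat\ell_B\le c_2$ without the absolute value. Since the loss is negative and their proof uses $c_2$ as the length of its range, we read it as above. We use the bound on $v$ only for batches whose texts all coincide, where it says
$$
\|F(x)-G(y)\|\le c_6\qquad(x\in\mathcal X,\ y\in\mathcal Y). \tag{1}
$$

**Complexities.** For i.i.d. inputs $z_i$ and independent uniform signs $\xi_i$, define
$$
\mathcal R_n(\mathcal H)=\mathbb E_{z,\xi}\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\xi_ih(z_i),\qquad 
\tilde{\mathcal R}_n(\mathcal U)=\mathbb E_{z,\xi}\sup_{U\in\mathcal U}\frac1n\Big\|\sum_{i=1}^n\xi_iU(z_i)\Big\|
$$
for scalar and vector classes respectively. We write $\mathcal F_k$ and $\mathcal G_k$ for the classes of $k$-th coordinates.

**Deep networks.** In the network case, $\mathcal G$ consists of all maps $y\mapsto W_L\sigma_{L-1}(\cdots\sigma_1(W_1y))$ such that $\|W_l\|_F\le M_l$ for $l<L$ and row $k$ of $W_L$ has norm at most $M_{L,k}$. The activations are element-wise, 1-Lipschitz and positively homogeneous. Put
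$$
P=c_7\big(\sqrt{2L\ln2}+1\big)\Big(\prod_{l<L}M_l\Big)\Big(\sum_{k=1}^DM_{L,k}^2\Big)^{1/2},\qquad d=\frac{(\sum_kM_{L,k})^2}{\sum_kM_{L,k}^2}\in[1,D].
$$
The class $\mathcal F$ and the numbers $P',d'$ are defined in the same way, with primed parameters and with $c_8$ in place of $c_7$.

**The printed bounds.** Pham et al. also assume that $Z-\hat Z$ is $c_9$-Lipschitz. Let $\tilde Q=2\sqrt2c_8c_9+c_1\sqrt{\kappa\ln(\sqrt{\kappa B}/\delta)}$ and $C=2\sqrt2c_4\sqrt{c_5^2+c_6^2}$. Their Theorem 1 states that, with probability at least $1-\delta$, all networks satisfy
$$
\Delta\le\frac{Q_1}{\sqrt m}+\frac{Q_2}{\sqrt{2B}}+c_2\sqrt{\frac{\ln(2/\delta)}{2m}}, \tag{P1}
$$
where $Q_1=C(\sqrt d\,P+\sqrt{d'}P')$ and $Q_2=c_1\mathbb E[A](\tilde Q+2\sqrt2c_3P)$. They obtain it by specializing the following bound for general classes, which is their Theorem 2:
$$
\Delta\le C\sum_{k=1}^D\big(\mathcal R_m(\mathcal F_k)+\mathcal R_m(\mathcal G_k)\big)+c_1\mathbb E[A]\Big(\frac{\tilde Q}{\sqrt{2B}}+2c_3\tilde{\mathcal R}_B(\mathcal G)\Big)+c_2\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{P2}
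$$

## 4 Generalization Bounds and the Contrastive Batch Size

We begin with deep networks.

**Theorem 1.** *Let $\mathcal F$ and $\mathcal G$ be the network classes of Section 3, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $F\in\mathcal F$ and $G\in\mathcal G$ satisfy*
$$
\Delta\le\frac{Q_1^*}{\sqrt m}+\frac{Q_2^*}{\sqrt{2B}}+c_2\sqrt{\frac{\ln(2/\delta)}{2m}},
$$
*where*
$$
Q_1^*=2c_4c_6\big(P+(1+c_1^2)P'\big),\qquad Q_2^*=c_1\mathbb E[A]\Big((1-c_1^{-2})\sqrt{\ln(2/\delta)}+2\sqrt2c_3P\Big).
$$

*Proof.* See Appendix A.2. ∎

The rate is $1/\sqrt m+1/\sqrt B$ with no logarithmic loss, and neither $\kappa$ nor $c_9$ appears. The next statement compares the constants.

**Corollary 2.** *Suppose $\kappa B\ge2$. Then*
$$
Q_2^*\le Q_2,\qquad Q_1^*\le\max\Big\{1,\frac{1+c_1^2}{\sqrt{2d'}}\Big\}\,Q_1 .
$$
*Moreover, Theorem 1 implies (P1) exactly as printed if either*
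$$
\text{(i)}\quad d'\ge\tfrac12(1+c_1^2)^2,\qquad\text{or}\qquad\text{(ii)}\quad \frac mB\,\kappa\ln(\kappa B)\ge(10\,c_1^3c_4c_6P')^2 .
$$

*Proof.* See Appendix A.3. ∎

For similarities in $[-1,1]$ and equal row bounds, condition (i) reads $D\ge36$. When $2\le B\le m$ and $m\ge4$, the left side of (ii) is at least $\kappa\ln m$. For any fixed classes and constants, (P1) therefore holds for every such batch size once $m$ is large enough.

Theorem 1 follows from a bound for arbitrary encoders. Taking extrema over all encoders and all $x\in\mathcal X$, $y\in\mathcal Y$, let
$$
c_0=\inf s(x,y),\qquad b=\sup\|G(y)\|,\qquad \rho_k=\tfrac12\sup|F(x)_k+G(y)_k|+\tfrac12\sup|F(x)_k-G(y)_k| .
$$
By (1) and the triangle inequality, $b\le c_5+c_6$ and $\rho_k\le c_5+c_6$. Also $c_0\ge e^{-c_5b}>0$.

**Theorem 3.** *Let $\mathcal F$ and $\mathcal G$ be any classes satisfying the assumptions, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $F\in\mathcal F$ and $G\in\mathcal G$ satisfy*
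$$
\begin{aligned}
\Delta\le{}&2c_4\sum_{k=1}^D\rho_k\big(\mathcal R_m(\mathcal F_k)+\mathcal R_m(\mathcal G_k)\big)+\frac{2c_1c_4b}{c_0}\tilde{\mathcal R}_m(\mathcal F)+c_2\sqrt{\frac{\ln(2/\delta)}{2m}}\\
&+\mathbb E[A]\Big(2c_1c_3\tilde{\mathcal R}_B(\mathcal G)+(c_1-c_0)\sqrt{\frac{\ln(2/\delta)}{2B}}\Big).
\end{aligned}
$$

*Proof.* See Appendix A.1. ∎

Since $2c_4\rho_k\le2c_4(c_5+c_6)\le C$, the first term is at most the first term of (P2). The second term is new, and it pays for the dependence of $\hat Z$ on $G$.

The original proof has no such term. It applies vector contraction to the map $(u,w)\mapsto Be^{u^\top w}/\sum_je^{u^\top G(\hat y_j)}$ while taking a supremum over $G$. Contraction requires a map that is the same for all members of the class, and this map is not. The omission affects the conclusion.

**Proposition 4.** *There are finite classes satisfying all the assumptions above, including the Lipschitz assumption, and values of $m$ and $B$, for which (P2) with $\delta=1/2$ fails with probability greater than $1/2$.*

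*Proof.* See Appendix B. ∎

## 5 Limitations

**The printed value of $Q_1$ is not recovered for all parameters.** Outside the cases of Corollary 2, we prove the network bound with our own constants, and we neither prove nor refute (P1) itself. Appendix B shows that the original argument does not settle these cases either. Our counterexample uses finite classes, so it does not contradict (P1).

**The constants grow with the similarity range.** As in the original statement, $c_1$ and $c_4$ can be exponential in the largest similarity. Our factor $1+c_1^2$ adds to this growth, and we do not claim that it is optimal.

## 6 Conclusion

The two sampling errors in image-text contrastive learning can be bounded by the same estimate, with the roles of the encoders exchanged. This shortens the proof of the batch-size bound, improves its dependence on the batch size, and supplies a term that the original argument misses.

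## Appendix A. Proofs

We treat general encoders first and then specialize to networks. We use three standard results, all of which the original proof also uses.

- **Uniform deviation** (Mohri et al., 2018, Theorem 3.3). Suppose all $h\in\mathcal H$ take values in one interval of length $\lambda$. With probability at least $1-\delta/2$ over an i.i.d. sample, every $h\in\mathcal H$ satisfies
$$\mathbb Eh-\frac1n\sum_ih(z_i)\le2\mathcal R_n(\mathcal H)+\lambda\sqrt{\frac{\ln(2/\delta)}{2n}}.$$
Applying this to $-\mathcal H$ gives the same statement for the opposite difference.
- **Scalar contraction** (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $\phi$ is $\lambda$-Lipschitz on an interval containing all values of $\mathcal H$, then $\mathcal R_n(\phi\circ\mathcal H)\le\lambda\mathcal R_n(\mathcal H)$.
- **Scalar networks** (Golowich et al., 2018, Theorem 1). Consider real-valued networks of depth $L$, with activations as in Section 3, Frobenius bounds $M_1,\dots,M_L$ and inputs of norm at most $c$. This class has $\mathcal R_n\le c(\sqrt{2L\ln2}+1)\prod_lM_l/\sqrt n$.

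Directly from its definition, $\mathcal R_n$ is monotone, subadditive under sums of classes, and unchanged by negation. We write $\mathcal R_n\{h\}$ for the complexity of the class obtained by varying all parameters of the expression $h$.

### A.1 General encoders

**Lemma 5.** *Let $\mathcal U$ be a class of $\mathbb R^D$-valued maps. Let $\mathcal E$ consist of those functions $z\mapsto e^{w^\top U(z)}$, with $U\in\mathcal U$ and $\|w\|\le a$, that are bounded by $c_1$. Then $\mathcal R_n(\operatorname{conv}\mathcal E)\le c_1a\,\tilde{\mathcal R}_n(\mathcal U)$.*

*Proof.* A linear functional has the same supremum on $\mathcal E$ as on its convex hull. The exponential is $c_1$-Lipschitz on $(-\infty,\ln c_1]$, so contraction removes it at the cost of a factor $c_1$. Finally, $\sum_i\xi_iw^\top U(z_i)\le a\|\sum_i\xi_iU(z_i)\|$. ∎

**Proof of Theorem 3.** Since $s/\hat Z-s/Z=A(Z-\hat Z)$, we have
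$$
\Delta=\mathbb E\big[A\,(Z-\hat Z)\big]+(\hat{\mathbb E}_S-\mathbb E)\big[s/\hat Z\big]. \tag{2}
$$

*The image as a parameter.* Consider the functions $y\mapsto s(x,y)$, indexed by $(F,G,x)$. They take values in $[c_0,c_1]$. By Lemma 5 with $w=F(x)$, their complexity is at most $c_1c_3\tilde{\mathcal R}_B(\mathcal G)$. Hence, with probability at least $1-\delta/2$, for all $F$, $G$ and $x$,
$$
Z(x)-\hat Z(x)\le2c_1c_3\tilde{\mathcal R}_B(\mathcal G)+(c_1-c_0)\sqrt{\frac{\ln(2/\delta)}{2B}}. \tag{3}
$$

*The batch as a parameter.* For $t\in\mathcal Y^B$, let $Z_t(x)=\frac1B\sum_js(x,t_j)$. Consider the functions $s/Z_t$, indexed by $(F,G,t)$. This class does not depend on the data, and it takes values in $[0,c_2]$. With probability at least $1-\delta/2$, for all $F$, $G$ and $t$,
$$
(\hat{\mathbb E}_S-\mathbb E)[s/Z_t]\le2\mathcal R_m\{s/Z_t\}+c_2\sqrt{\frac{\ln(2/\delta)}{2m}}. \tag{4}
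$$
In particular, (4) holds when $t$ is the actual batch, however it depends on $S$.

Now $s/Z_t=\exp(F^\top G-\ln Z_t)\le c_4$ and $Z_t\ge c_0$. Contracting the exponential and then the logarithm gives
$$
\mathcal R_m\{s/Z_t\}\le c_4\mathcal R_m\{F^\top G\}+\frac{c_4}{c_0}\mathcal R_m\{Z_t\}\le c_4\mathcal R_m\{F^\top G\}+\frac{c_1c_4b}{c_0}\tilde{\mathcal R}_m(\mathcal F). \tag{5}
$$
The last step is Lemma 5 with $w=G(t_j)$.

For the remaining term, write $F^\top G=\sum_k\big[\frac14(F_k+G_k)^2-\frac14(F_k-G_k)^2\big]$. The maps $u\mapsto\pm u^2/4$ are $(r/2)$-Lipschitz on $[-r,r]$, so contraction and the definition of $\rho_k$ give
$$
\mathcal R_m\{F^\top G\}\le\sum_{k=1}^D\rho_k\big(\mathcal R_m(\mathcal F_k)+\mathcal R_m(\mathcal G_k)\big). \tag{6}
$$
The events (3) and (4) hold together with probability at least $1-\delta$. Since $A>0$, substituting (3)–(6) into (2) proves the theorem. ∎

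### A.2 Specializing to deep networks

**Proof of Theorem 1.** The class $\mathcal F$ is closed under negation, so $c_0\ge1/c_1$. It contains the zero map, so (1) gives $b\le c_6$.

We next bound the $\rho_k$. Let $h'(x)$ and $h(y)$ be the inputs to the last layers of $F$ and $G$. Let $\eta'$ and $\eta$ be the suprema of their norms over all weights and inputs. Then $\rho_k\le M'_{L',k}\eta'+M_{L,k}\eta$. Give every last-layer row its largest allowed norm, pointing along $h'(x)$ for $F$ and along $-h(y)$ for $G$. This makes
$$
F(x)_k-G(y)_k=M'_{L',k}\|h'(x)\|+M_{L,k}\|h(y)\|
$$
for all $k$ at once. Applying (1) and taking suprema yields $\sum_k\rho_k^2\le c_6^2$.

Each $\mathcal F_k$ and $\mathcal G_k$ is a class of scalar networks. The bound of Golowich et al. and the Cauchy–Schwarz inequality therefore give
$$
\sum_k\rho_k\big(\mathcal R_m(\mathcal F_k)+\mathcal R_m(\mathcal G_k)\big)\le\frac{c_6(P+P')}{\sqrt m}.
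$$
For a unit vector $u$, the function $u^\top G$ is a scalar network whose last layer has norm at most $(\sum_kM_{L,k}^2)^{1/2}$. Writing the Euclidean norm as a supremum over $u$, the same bound gives $\tilde{\mathcal R}_B(\mathcal G)\le P/\sqrt B$. Likewise $\tilde{\mathcal R}_m(\mathcal F)\le P'/\sqrt m$. Inserting these estimates into Theorem 3 completes the proof. ∎

### A.3 Comparison with the printed constants

**Proof of Corollary 2.** As above, $1/c_1\le s\le c_1$, so $c_1\ge1$ and $A\ge c_1^{-3}$. Put $H=c_1\sqrt{\kappa\ln(\sqrt{\kappa B}/\delta)}$, which is at most $\tilde Q$.

Since $u-u^3\le0.4$ on $[0,1]$, we have $1-c_1^{-2}\le0.4c_1$. Since $\kappa B\ge2$, we have $\ln(2/\delta)\le2\kappa\ln(\sqrt{\kappa B}/\delta)$. Thus $(1-c_1^{-2})\sqrt{\ln(2/\delta)}\le0.6H$, and
$$
\frac{Q_2-Q_2^*}{\sqrt{2B}}\ge\frac{0.4\,H}{c_1^2\sqrt{2B}}\ge\frac1{5c_1}\sqrt{\frac{\kappa\ln(\kappa B)}B}>0. \tag{7}
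$$

Next, $Q_1\ge2\sqrt2c_4c_6(P+\sqrt{d'}P')$. This gives the stated bound on $Q_1^*$, and with it case (i). It also gives $Q_1^*-Q_1\le2c_1^2c_4c_6P'$. Under (ii), this excess divided by $\sqrt m$ is at most the lower bound in (7), so (P1) follows again. ∎

## Appendix B. Failure of the Printed Bound for General Models

**Proof of Proposition 4.** We construct a rare text that changes the denominator of every image. Let $K$ be a large integer and draw $(j,k)$ uniformly from $[400]\times[K]$. Set $x=(j,k)$ and $y=k$, and draw the batch independently of $S$. Embeddings lie in $\mathbb R^{400}\times\mathbb R^K$. There is one image encoder, and one text encoder for each $J\subseteq[400]$:
$$
F(j,k)=(e_j,e_k),\qquad G_J(1)=(\ln K)(\mathbf 1_J,0),\qquad G_J(y)=(\ln K)(0,e_y)\quad(y\ge2).
$$
Then $s\in\{1,K\}$ and $A\le K$. The assumptions hold with
$$
c_1=c_2=c_4=c_7=K,\quad c_3=c_5=\sqrt2,\quad c_6=\sqrt2+20\ln K,\quad c_8=400+K,\quad c_9=2K.
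$$
Moreover,
$$
Z(j,k)=1+(1-1/K)\big(\mathbf 1\{k\ge2\}+\mathbf 1\{j\in J\}\big).
$$

*The claimed bound.* Only the first 400 coordinates of $G_J$ vary with $J$, and they vanish unless $y=1$. By Jensen's inequality, each has complexity at most $\ln K/\sqrt{Km}$. Every other coordinate class is a singleton and has complexity zero. The first term of (P2) is therefore
$$
O\big(\sqrt K\,\ln^2K/\sqrt m\big). \tag{8}
$$
Take $m=200$ and $\delta=1/2$, so that the last term of (P2) is below $0.06K$. For fixed $K$, the middle term tends to zero as $B\to\infty$, since the classes are finite.

*The actual gap.* For large $K$, with probability at least $0.9$ no training pair has $k=1$. Choose $J$ to be the set of indices $j$ absent from $S$, so that $|J|\ge200$. Every training pair then has $s/Z\ge K/2$, whereas
$$
\mathbb E[s/Z]\le1+\frac K2\Big(\frac1{2-1/K}+\frac1{3-2/K}\Big)=\frac{5K}{12}+O(1).
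$$
By the law of large numbers, $\hat Z\to Z$ as $B\to\infty$, uniformly over the finitely many $x$ and $J$. So for large $K$ and then large $B$, with probability at least $0.8$ some $G_J$ has $\Delta\ge K/12-O(1)$. This exceeds the claimed bound $0.06K+o(K)$. ∎

**The faulty step also fails when $B\le m$.** The proof above takes $B$ much larger than $m$. In the same example, fix instead the batch $(1,\dots,K)$, so that $B=K$ and $\hat Z=Z$, and let $m$ be arbitrary. For large $K$, the losses of $G_\emptyset$ and $G_{[400]}$ differ by at least $K/7$ at every pair in the support of $p$. Khintchine's inequality, $\mathbb E_\xi|\sum_i\xi_ia_i|\ge\|a\|/\sqrt2$, then gives $\mathcal R_m\{\hat\ell_B\}\ge K/(14\sqrt{2m})$. The vector-contraction lemma in Appendix H of Pham et al. would bound this complexity by (8), which is smaller for large $K$.
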